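# The Three-Quarters Law of Deep One-Class Training: What the First-Order Description Leaves Out

Claude

*Autonomous unpublished manuscript*

## Abstract

Recent work describes how deep one-class classification (DOCC) moves the representation of an input by passing the realized training residuals through the gradient coupling at initialization. At width $m$, the remainder of this description is known to be $O(m^{-1/6})$, yet it is measured to decay roughly like $m^{-0.8}$. We ask what this remainder is. We show that its order is exactly $m^{-3/4}$ for ReLU networks of any fixed depth, trained for a bounded time on at least $\sqrt m$ separated samples, under mild nondegeneracy conditions. We also find its distribution. After rescaling, it is asymptotically a centered Gaussian whose random covariance is given explicitly by first-order quantities, and the remainders of two inputs are conditionally independent in the limit. At this order, neither feature learning nor the drift of the coupling contributes. The remainder is sampling noise from the neurons that switch on or off at the input itself.

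## 1 Introduction

Deep one-class classification (Ruff et al., 2018) trains a network to send normal samples to a center and flags inputs that land far from it. To understand the detector, one must therefore understand how training moves inputs that it never sees.

Anonymous (2026) writes this movement as a first-order displacement plus a remainder. The displacement accounts for the typical successes and failures of the detector. Without weight decay, the remainder is bounded by $O(m^{-1/6})$, the familiar rate for deep ReLU networks (Allen-Zhu et al., 2019; Zhou et al., 2026). Figure 7 of that paper, however, reports slopes near $-0.8$ for training normals, held-out normals, and anomalies alike.

This slope matches none of the usual exponents. Counting the neurons that switch suggests $-1/2$, while smooth finite-width expansions suggest $-1$. It leaves open a basic question: *is the remainder a systematic effect of learning, which could favor normal or anomalous inputs, or is it noise?* Earlier work is reviewed in Appendix A.

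We show that it is noise, and we compute its law. The paper makes three contributions.

- We bound the remainder by $m^{-3/4}$, up to logarithms, at every fixed depth and along the whole trajectory (Sec. 3.1).
- We identify its leading term and prove a mixed Gaussian limit law with an explicit covariance (Sec. 3.2).
- We show that the limit is nondegenerate, so that the exponent $3/4$ is exact (Sec. 3.3).

## 2 Deep One-Class Classification

We use the model of Anonymous (2026) without weight decay, as in their scaling experiment.

**Deep ReLU network.** Let $\gamma=\sqrt{2/m}$ and $\sigma(u)=\max\{u,0\}$. Starting from $h^0(x)=x\in\mathbb R^d$, set
$$z^\ell(x)=W^\ell h^{\ell-1}(x),\qquad h^\ell(x)=\gamma\,\sigma(z^\ell(x))\in\mathbb R^m,\qquad \phi_{\mathbf W}(x)=Ah^L(x)\in\mathbb R^s .$$
The initial weights are independent standard Gaussians. The matrix $A$ has independent uniform signs and is not trained. We take $\sigma'(0)=0$.

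**Gradient descent training.** The center $\mathbf c$ is either a fixed vector or the mean initial representation of the samples $x_1,\dots,x_n$. Gradient descent with step size $\eta$ is run for $T$ steps on $\frac1{2n}\sum_i\|\phi_{\mathbf W}(x_i)-\mathbf c\|^2$. We write $\phi_t$ for the network at step $t$, $J_t$ for its parameter Jacobian, and $r_i(t)=\phi_t(x_i)-\mathbf c$. The anomaly score is $s_t(x)=\|\phi_t(x)-\mathbf c\|^2$.

**First-order description.** Let $K_0(x,x')=J_0(x)J_0(x')^\top$ and $\beta_i(t)=-\frac\eta n\sum_{t'<t}r_i(t')$. The predicted representation and the remainder are
$$\widehat\phi_t(x)=\phi_0(x)+\sum_{i=1}^nK_0(x,x_i)\beta_i(t),\qquad \rho_t(x)=\phi_t(x)-\widehat\phi_t(x).$$

We let $m\to\infty$ with $L$, $s$, $\theta\in(0,1)$ and $C_0$ fixed. The data and $d,n,\eta,T$ may vary with $m$.

**Assumption 1 (Data and horizon).** *The training samples are distinct and belong to a deterministic set $\mathcal Z$ of unit vectors, which also contains the test inputs. Distinct $y,y'\in\mathcal Z$ satisfy $|\langle y,y'\rangle|\le1-\theta$. Moreover,*
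$$n\ge\sqrt m,\qquad |\mathcal Z|\le m^{C_0},\qquad T\le m^{C_0},\qquad \eta T\le C_0 .$$

These conditions can be met once $d$ is a large multiple of $\log m$. No lower bound on the spectrum of the training kernel matrix is required.

## 3 A Fluctuation View of the Remainder

We determine the size of the remainder, then its law, and finally when that law is nondegenerate. The proofs are in Appendices B–D.

### 3.1 How Large the Remainder Is

An event has *overwhelming probability* if its complement has probability $O(m^{-p})$ for every $p$.

**Theorem 1 (Size of the remainder).** *Under Assumption 1, there is a constant $C$ such that, with overwhelming probability,*
$$\max_{t\le T}\max_{x\in\mathcal Z}\|\rho_t(x)\|\le m^{-3/4}(\log m)^C .$$

The exponent has a simple explanation. Training moves each preactivation by about $m^{-1/2}$, so about $\sqrt m$ neurons cross the kink of the ReLU. Each contributes an error of order $1/m$. Errors with independent signs would add up to $m^{-3/4}$. The difficulty is that the crossings depend on each other, both across layers and through training. The proof shows that the cancellation survives this dependence.

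### 3.2 How the Remainder Is Distributed

Index the $Lm$ hidden neurons by $j$. At initialization, let $z_j(x)$ be the preactivation of neuron $j$, and let $\gamma b_j(x)\in\mathbb R^s$ be the derivative of the output with respect to $\sigma(z_j(x))$. The first-order movement of the preactivation is
$$\delta_{t,j}(x)=\Big\langle\nabla_{\mathbf W}z_j(x),\ \sum_iJ_0(x_i)^\top\beta_i(t)\Big\rangle .$$
Let $f(z,v)=\sigma(z+v)-\sigma(z)-\sigma'(z)v$. Put $w=m^{-1/2}(\log m)^\Lambda$, where $\Lambda$ is any sufficiently large constant, and define
$$\Sigma(x)=\frac{\sqrt m}{3w}\sum_{j:\,|z_j(x)|\le w}|\delta_{T,j}(x)|^3\,b_j(x)b_j(x)^\top .$$

**Theorem 2 (Law of the remainder).** *Under Assumption 1, for every $x\in\mathcal Z$, we have $\Sigma(x)=O_P(1)$ and*
$$\rho_T(x)=\gamma\sum_jf\big(z_j(x),\delta_{T,j}(x)\big)\,b_j(x)+o_P(m^{-3/4}).\tag{1}$$
*For distinct $x,\tilde x\in\mathcal Z$, let $\Xi=(\Sigma(x),\Sigma(\tilde x),\widehat\phi_T(x),\widehat\phi_T(\tilde x),\mathbf c)$. Let $G,\tilde G\sim\mathcal N(0,\mathrm{Id}_s)$ be independent of each other and of $\Xi$. Then the bounded-Lipschitz distance between the laws of*
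$$\big(m^{3/4}\rho_T(x),\ m^{3/4}\rho_T(\tilde x),\ \Xi\big)\quad\text{and}\quad\big(\Sigma(x)^{1/2}G,\ \Sigma(\tilde x)^{1/2}\tilde G,\ \Xi\big)$$
*tends to zero.*

Theorem 2 has two consequences for detection.

- **No preferred direction.** Put $v=\widehat\phi_T(x)-\mathbf c$. The rescaled score error $m^{3/4}(s_T(x)-\|v\|^2)$ is asymptotically a centered Gaussian with conditional variance $4v^\top\Sigma(x)v$. At leading order, the remainder is as likely to raise a score as to lower it.
- **No shared component.** In the limit, the remainders of two inputs are conditionally independent. The drift of the coupling, which all inputs share, does not appear in (1).

### 3.3 Why the Exponent Cannot Be Improved

Set $c_0(\varrho)=\varrho$ and define
$$\dot c_\ell=1-\frac{\arccos c_{\ell-1}}{\pi},\qquad c_\ell=c_{\ell-1}\dot c_\ell+\frac{\sqrt{1-c_{\ell-1}^2}}{\pi},\qquad \vartheta_L=\sum_{\ell=1}^Lc_{\ell-1}\prod_{k=\ell}^{L-1}\dot c_k .$$
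The limiting gradient coupling is $\kappa_L=\vartheta_L\dot c_L$.

**Theorem 3 (Exact order).** *Under Assumption 1, suppose that $\mathbf c$ is a fixed vector, $\eta L\le1$, $\eta T\ge\theta$, and that $x\in\mathcal Z$ satisfies $\frac1n\sum_i\vartheta_L(\langle x,x_i\rangle)^2\ge\theta^2$. For every $\varepsilon>0$ there is $C_\varepsilon$ such that*
$$\liminf_{m\to\infty}\ \mathbb P\big(C_\varepsilon^{-1}\le m^{3/4}\|\rho_T(x)\|\le C_\varepsilon\big)\ge1-\varepsilon .$$

For $L\ge2$ we have $\vartheta_L\ge1/\pi$ on $[0,1]$. The condition on $x$ is then automatic for nonnegative inputs, such as images, once $\theta\le1/\pi$.

## 4 Conclusion and Limitations

To leading order, the first-order description of DOCC omits only a centered noise of size $m^{-3/4}$. The exponent is the same for seen and unseen inputs, and it is close to the measured slopes.

Our results are asymptotic. The constants grow with the depth and the horizon, so they do not give numerical guarantees at the widths of that experiment, and we ran no new experiments. The condition $n\ge\sqrt m$ makes the effect of a sample on its own gates negligible and has not been optimized. Weight decay, anomaly supervision, and uniformity over the whole sphere are not covered.

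## References

Z. Allen-Zhu, Y. Li, and Z. Song. A convergence theory for deep learning via over-parameterization. *ICML*, 2019.

Anonymous. Understanding deep one-class classification: A training-dynamics viewpoint. arXiv:2612.29385, 2026.

R. R. Bahadur. A note on quantiles in large samples. *Ann. Math. Statist.*, 37, 1966.

E. Bolthausen. An iterative construction of solutions of the TAP equations for the Sherrington–Kirkpatrick model. *Comm. Math. Phys.*, 325, 2014.

S. Boucheron, G. Lugosi, and P. Massart. *Concentration Inequalities*. Oxford University Press, 2013.

S. Chaudhari and J. M. F. Moura. Bias-only training dynamics in ReLU networks. arXiv:2611.24797, 2026.

S. Du, X. Zhai, B. Póczos, and A. Singh. Gradient descent provably optimizes over-parameterized neural networks. *ICLR*, 2019.

E. Dyer and G. Gur-Ari. Asymptotics of wide networks from Feynman diagrams. *ICLR*, 2020.

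J. Huang and H.-T. Yau. Dynamics of deep neural networks and neural tangent hierarchy. *ICML*, 2020.

A. Jacot, F. Gabriel, and C. Hongler. Neural tangent kernel: Convergence and generalization in neural networks. *NeurIPS*, 2018.

J. Kiefer. On Bahadur's representation of sample quantiles. *Ann. Math. Statist.*, 38, 1967.

J. Lee et al. Wide neural networks of any depth evolve as linear models under gradient descent. *NeurIPS*, 2019.

R. O'Donnell. *Analysis of Boolean Functions*. Cambridge University Press, 2014.

J. Plenk et al. The neural tangent kernel for classification. arXiv:2605.17606, 2026.

L. Ruff et al. Deep one-class classification. *ICML*, 2018.

G. Yang. Scaling limits of wide neural networks with weight sharing. arXiv:1902.04760, 2019.

J. Zhou, P. Wang, Y. Lei, Y. Ying, and D.-X. Zhou. Optimal rates for generalization of gradient descent methods with deep neural networks. arXiv:2606.06764, 2026.

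# Appendix

## A Further Related Work

**Accuracy of linearization.** Following Jacot et al. (2018), errors of order about $m^{-1/2}$ were established for smooth networks (Lee et al., 2019; see Plenk et al., 2026, for other losses). Gate counting gives a kernel drift of that order for shallow ReLU networks (Du et al., 2019). Chaudhari & Moura (2026) study gate switching when only biases are trained. For deep ReLU networks, Zhou et al. (2026) obtain $m^{-1/6}$ uniformly over the sphere, without our assumptions on the data.

Corrections of order $1/m$ appear in Huang & Yau (2020) for smooth activations. Dyer & Gur-Ari (2020) predict that order for ensemble averages, ReLU included. Theorem 3 shows that the remainder of an individual ReLU network is larger. This does not conflict with a prediction about averages, since our limit is centered.

**Sources of the method.** Bahadur (1966) and Kiefer (1967) found the exponent $3/4$ in the linearization of a sample quantile, and Kiefer obtained a mixed Gaussian limit. Theorem 2 is an analogue in which neurons replace independent observations. Our gate count and our use of sparse submatrices refine ideas of Allen-Zhu et al. (2019). Conditioning Gaussian matrices on forward passes follows Bolthausen (2014) and Yang (2019).

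## B Formal Guarantees for Sec. 3.1

### B.1 Notation

Write $X\prec Y$ if $|X|\le(\log m)^CY$ with overwhelming probability, uniformly over the polynomially many inputs, steps, and neurons. The symbols $O_1(Y)$, $O_2(Y)$, $O_\infty(Y)$ denote vectors whose corresponding norm is $\prec Y$. The symbol $O(Y)$ is used in the same way for scalars and operator norms. Arrays with $s$ columns are treated column by column, and products of vectors are entrywise. A *combination* is a linear combination whose possibly random coefficients have absolute sum $\prec1$.

Besides the Hoeffding, Bernstein, and Hanson–Wright inequalities, we use three standard facts (Boucheron et al., 2013; O'Donnell, 2014).

- A $1$-Lipschitz function of standard Gaussians deviates from its mean by more than $u$ with probability at most $2e^{-u^2/2}$.
- A function $P$ of uniform signs satisfies $\operatorname{Var}P\le\sum_k\mathbb E(\partial_kP)^2$, where $\partial_kP$ is its change when sign $k$ is flipped.
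- If $P$ has degree at most four, then $\|P\|_{L^p}\le p^2\|P\|_{L^2}$ for $p\ge2$.

Stack the preactivations into $z(y)\in\mathbb R^{Lm}$, and let $D(y)=\operatorname{diag}\sigma'(z(y))$ hold the gates. Let $B$ have blocks $\gamma W^\ell$ in positions $(\ell,\ell-1)$, for $\ell\ge2$, and zeros elsewhere. Let $a\in\mathbb R^{Lm\times s}$ equal $A^\top$ on the last layer and zero elsewhere. Define
$$F=(\mathrm{Id}-BD)^{-1},\qquad M=FB,\qquad b=(\mathrm{Id}+DM)^\top a,\qquad g=Db=F^\top Da .$$
The matrix $M$ maps each layer to strictly higher layers. Let $H(y,y')$ be diagonal with value $\langle h^{\ell-1}(y),h^{\ell-1}(y')\rangle$ on layer $\ell$, and set
$$\Theta(y,y')=F(y)H(y,y')F(y')^\top,\qquad \psi(y,y')=\Theta(y,y')D(y')a .$$
Let $\Theta^\circ$ be $\Theta$ with its diagonal entries set to zero.

For a weight direction $V$, let $Vh$ stack the vectors $V^\ell h^{\ell-1}$. The chain rule gives $J_0V=\gamma g^\top Vh$, and hence
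$$K_0(y,y')=\gamma^2g(y)^\top H(y,y')g(y'),\qquad \delta_t(y)=\gamma\sum_i\psi(y,x_i)\beta_i(t).$$
Unmarked objects refer to initialization, and a subscript $t$ refers to step $t$.

For other weights $\mathbf W^*$, put $V=\mathbf W^*-\mathbf W$, $\Delta=D^*-D$, $e=f(z,z^*-z)=\Delta z^*$, and $\omega=(B^*-B)^\top g^*$. Subtracting the forward recursions, and likewise the backward recursions $b=a+B^\top Db$, gives
$$z^*-z=FVh^*+Me,\qquad \phi^*-\phi=\gamma g^\top Vh^*+\gamma b^\top e,\tag{2}$$
$$b^*-b=M^\top\Delta b^*+(\mathrm{Id}+DM)^\top\omega,\qquad g^*-g=F^\top(\Delta b^*+D\omega).\tag{3}$$
For bounded $B,B^*$, the resolvent identity gives, up to $O(\|B^*-B\|)$,
$$F^*-F=M\Delta F^*=M^*\Delta F,\qquad M^*-M=M^*\Delta M.\tag{4}$$

### B.2 Estimates at Initialization

**Lemma 1.** *Let $y,y'\in\mathcal Z$, with kernels evaluated at $\langle y,y'\rangle$.*

*(a) With overwhelming probability, $\|B\|\le C$, $\langle h^\ell(y),h^\ell(y')\rangle=c_\ell+o(1)$, and $\gamma^2\operatorname{tr}D^\ell(y)D^\ell(y')=\dot c_\ell+o(1)$. If $v$ is independent of $A$, then $v^\top a\prec\|v\|$. The entries of $z$, $b$, $\psi$, and $\sqrt m\,h^\ell$ for $\ell\ge1$ are $\prec1$.*

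*(b) A deterministic interval of length $\lambda$ contains $\prec1+m\lambda$ entries of $z(y)$. Now let $\lambda\prec m^{-1/2}$. If $y\ne y'$, then $\prec1$ neurons have both $|z_j(y)|\le\lambda$ and $|z_j(y')|\le\lambda$. For each $j$, the fraction of samples with $|z_j(x_i)|\le\lambda$ is $\prec m^{-1/3}$.*

*(c) Let $X$ be $M(y)$ or $\Theta^\circ(y,y')$. Let $\mathcal F$ be generated by the preactivations of at most six inputs, including $y,y'$. If $Q$ is $\mathcal F$-measurable with $\prec m$ nonzero entries, then $\langle X,Q\rangle\prec m^{-1/2}\|Q\|_{\mathrm F}$. Simultaneously, all $k\times k$ submatrices of $X$ have norm $\prec\sqrt{k/m}$. On the last layer, $\Theta_{jj}=\vartheta_L+o(1)$ with overwhelming probability.*

*Proof.* Given the previous layer, the neurons of a layer are independent Gaussians. Part (a) follows from the Gaussian operator norm bound, Bernstein's inequality applied layer by layer, and Hoeffding's inequality in $A$. For $y\ne y'$, the pair $(z_j(y),z_j(y'))$ has bounded conditional density, because its correlation stays away from $\pm1$. Binomial tail bounds then give the first two claims of (b).

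For the third claim, condition on the previous layer. Its feature vectors are bounded and uniformly separated. By a packing argument, at most $C_p$ of them lie within a small constant distance of any subspace of dimension less than $p$. Draw $p$ sample indices independently and uniformly. Given the earlier indices and their preactivations, the next preactivation lies in $[-\lambda,\lambda]$ with probability at most $C_p/n+C\lambda$. The fraction therefore has $p$th moment at most $(C_p/n+C\lambda)^p$. Markov's inequality and $n\ge\sqrt m$ finish (b).

For (c), the Gram matrix of the six feature vectors in any hidden layer has bounded inverse. Indeed, $c_\ell$ has nonnegative Taylor coefficients, infinitely many of them positive, and high entrywise powers of the input Gram matrix dominate $\mathrm{Id}/2$.

Call a matrix *flat* if its entries are $\prec1/m$. Flatness is preserved under multiplication by flat or bounded diagonal matrices. For $\ell\ge2$, let $\Pi^\ell$ project onto the span of the vectors $h^{\ell-1}$ of these inputs. By (a) and the Gram bound, $\Pi^\ell$ and $R^\ell=\gamma W^\ell\Pi^\ell$ are flat. Given $\mathcal F$, we may write
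$$\gamma W^\ell=R^\ell+\gamma\widetilde W^\ell(\mathrm{Id}-\Pi^\ell)$$
with independent standard Gaussian matrices $\widetilde W^\ell$. If $Y$ is conditionally independent of $\widetilde W^\ell$ with mean $\bar Y$, then $\gamma W^\ell Y$ has mean $R^\ell\bar Y$, and $\gamma^2W^\ell YW^{\ell\top}$ has mean
$$R^\ell\bar YR^{\ell\top}+\gamma^2\operatorname{tr}\big(\bar Y(\mathrm{Id}-\Pi^\ell)\big)\,\mathrm{Id}.$$
Induction over layers shows that $\mathbb E[X\mid\mathcal F]$ is flat. With (a), it also gives $\mathbb E[\Theta_{jj}\mid\mathcal F]=\vartheta_L+o(1)$ on the last layer.

On the set $\max_\ell\|\gamma\widetilde W^\ell\|\le C$, whose complement is exponentially unlikely, $M$ and $\Theta$ are $Cm^{-1/2}$-Lipschitz in $\widetilde W$ for the Frobenius norms. Gaussian concentration, applied to a Lipschitz extension, gives the claims on $\langle X,Q\rangle$ and $\Theta_{jj}$. For submatrices, take $Q=uv^\top$ and a union bound over nets of $k$-sparse unit vectors, which have size $e^{Ck\log m}$. The flat mean contributes $\prec k/m$. □

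The next lemma supplies the cancellation for sums that are polynomial in $A$.

**Lemma 2.** *Let $q_1,q_2$ be columns of $b(y)$ or $\psi(y,\cdot)$, and let $q_3,q_4$ be such columns at $y'$. Let $S,S'$ be sets of $\prec\sqrt m$ neurons determined by $z(y),z(y')$. Put $\pi=1_Sq_1q_2$ and $\pi'=1_{S'}q_3q_4$. With $X$ as in Lemma 1,*
$$\pi^\top q_3\prec\sqrt{|S|},\qquad \|X\pi'\|_\infty\prec m^{-1/4},\qquad \pi^\top X\pi'\prec1 .$$

*Proof.* Condition on $\mathbf W$. Each $q_i$ is a linear image of $A$ under a map of bounded norm. The matrix with columns $\partial_k\pi$ has norm $\prec1$, by the product rule and the inequality $\|P\circ P'\|\le\|P\|\|P'\|$ for entrywise products. It has at most $|S|$ nonzero rows. The same holds for $1_Sq_3$, and for $\pi'$ with $S'$.

The product rule and the submatrix bound now show that the discrete gradients of $\pi^\top q_3$, $(X\pi')_j$, and $\pi^\top X\pi'$ have norms $\prec\sqrt{|S|}$, $m^{-1/4}$, and $1$. By the variance and moment inequalities above, the deviations from the means over $A$ obey the same bounds.

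The first mean vanishes, since the polynomial is odd. The other two have the form $\langle X,Q\rangle$, where $Q$ has an $\mathcal F$-measurable support of size $k\prec\sqrt m$ or $k\prec m$, respectively. Each entry of $Q$ is a second or fourth moment of the $q_i$, so it is bounded and $Cm^{-1/2}$-Lipschitz in $\widetilde W$. It therefore lies within $O(m^{-1/2})$ of a bounded $\mathcal F$-measurable number. Lemma 1(c) gives $\langle X,Q\rangle\prec\sqrt{k/m}+k/m$, as required. □

### B.3 Reduction to Gate Changes

Put $\alpha_{i,t}=-\eta r_i(t)/n$, $\Delta_t=D_t-D$, $e_t=f(z,z_t-z)$, and $E_t=z_t-z-\delta_t$. Sums $\sum_{t',i}$ run over $t'<t$ and $i\le n$.

**Lemma 3.** *For $t\le T$ and $y\in\mathcal Z$, the matrix $\Delta_t(y)$ has $\prec\sqrt m$ nonzero entries. Moreover, $r_i(t)\prec1$, $b_t=O_\infty(1)$, both $\delta_t$ and $z_t-z$ are $O_\infty(m^{-1/2})$, and*
$$b_t-b=M^\top\Delta_tb_t+O_\infty(m^{-1/2}),\tag{5}$$
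$$E_t(y)=Me_t+\gamma\sum_{t',i}\Theta(y,x_i)\,(\Delta_{t'}b_{t'})(x_i)\,\alpha_{i,t'}+O_\infty(1/m),\tag{6}$$
$$\rho_t(y)=\gamma b^\top e_t+\gamma^2\sum_{t',i}\psi(x_i,y)^\top(\Delta_{t'}b_{t'})(x_i)\,\alpha_{i,t'}+O(1/m).\tag{7}$$

*Proof.* Let $V_t=\mathbf W(t)-\mathbf W(0)$, and let $R_0\prec1$ be the root mean square initial residual. Within distance $\sqrt m$ of the initialization, the Jacobians are bounded by a constant. Thus $\|V_{t+1}\|\le\|V_t\|+C\eta(R_0+\|V_t\|)$, and induction gives
$$\|V_t\|+\max_i\|r_i(t)-r_i(0)\|\le CR_0.\tag{8}$$
Hence $\|B_t-B\|$, $\|h_t-h\|$, and $\|\delta_t\|_\infty$ are $\prec m^{-1/2}$. Gradient descent gives
$$V_th_t(y)=\gamma\sum_{t',i}H_{t,t'}(y,x_i)\,g_{t'}(x_i)\,\alpha_{i,t'},\tag{9}$$
where $H_{t,t'}$ uses the features at steps $t$ and $t'$, so that $H_{t,t'}-H=O(m^{-1/2})$.

Let $k-1$ be the largest number of changed gates over all inputs and steps. Exchanging the two networks in (3) shows that $b_t-b$ and $g_t-g$ are $O_2(\sqrt k)$. By (2) and (9), $E_t=Me_t+O_2(\sqrt{k/m})$. The vector $e_t$ is supported on the changed gates, where $|e_t|\le|\delta_t|+|E_t|$. Induction over layers shows that $E_t$ and $e_t$ are $O_2(\sqrt{k/m})$.

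All but $k/2$ entries of $E_t$ are therefore $\prec m^{-1/2}$. Any other changed gate has $z_j\prec m^{-1/2}$. Lemma 1(b) gives $k\le k/2+O(\sqrt m)$, so $k\prec\sqrt m$. In particular, $\Delta_tb_t$ and $\sqrt m\,e_t$ are both $O_2(m^{1/4})$ and $O_1(\sqrt m)$.

Next, the update rule shows that $\omega_t=(B_t-B)^\top g_t$ equals $O_2(m^{-1/2})$ plus a combination of vectors $h^\ell(x_i)$, $\ell\ge1$, each placed in its own layer. Let $h$ be such a feature vector, possibly multiplied by the gates of an input. By Lemma 1,
$$h,\ M^\top h,\ \Theta h=O_\infty(m^{-1/2}),\qquad \psi^\top h\prec1.\tag{10}$$
Now (3) gives (5), and the submatrix bound gives $b_t=O_\infty(1)$. Substituting (3) into (9) and (2) gives (6), with an additional error $O_2(\max\|H_{t,t'}-H\|)$.

This preliminary version of (6), together with (10) and the $\ell_1$ bounds above, yields
$$\langle h^\ell(y'),h^\ell_t(y)-h^\ell(y)\rangle=\gamma\,h^\ell(y')^\top(D\delta_t+DE_t+e_t)\prec1/m.\tag{11}$$
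Thus $H_{t,t'}-H=O(1/m)$, which proves (6). The submatrix bound then gives $E_t=O_\infty(m^{-1/2})$.

Finally,
$$\rho_t(y)=(\phi_t-\phi_0-J_0V_t)(y)+\sum_{t',i}J_0(y)\big(J_{t'}(x_i)-J_0(x_i)\big)^\top\alpha_{i,t'} .$$
By (2), the first term is $\gamma b^\top e_t+\gamma g^\top V_t(h_t-h)$, and its second summand is $O(1/m)$ by the update rule and (11). By (3), the matrix in the sum is $\gamma^2\psi(x_i,y)^\top(\Delta_{t'}b_{t'}+D\omega_{t'})(x_i)+O(1/m)$. Applying (10) proves (7). □

In particular, $\rho_t\prec m^{-1/2}$. To go further, we need independence among the gate changes.

### B.4 Resampling Near the Kink

Choose $\Lambda$ so large that $\|\delta_t\|_\infty$ and $\|z_t-z\|_\infty$ are at most $w/\log m$ with overwhelming probability. The *window* $I(y)=\{j:|z_j(y)|\le w\}$ has size at most $Cmw$. Its part in layer $\ell$ is $I^\ell(y)$.

To *resample at $(y,\ell)$ protecting $\tilde y\ne y$*, take the direction in $\operatorname{span}\{h^{\ell-1}(y),h^{\ell-1}(\tilde y)\}$ orthogonal to $h^{\ell-1}(\tilde y)$. For each $j\in I^\ell(y)$, redraw the component of row $j$ in this direction from its conditional law, given the other components and $j\in I^\ell(y)$. From now on, a star denotes the resulting network and its own training run. When no protected input is named, any one may be used.

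The pair $(\mathbf W,\mathbf W^*)$ is exchangeable, so every estimate for one network holds for the other. The forward pass of $\tilde y$ is unchanged. Given $(\mathbf W^*,A)$, the original values $z_j(y)$, $j\in I^\ell(y)$, are independent truncations of Gaussians with mean $\prec1$ and variance of order one. Their densities on $[-w,w]$ are therefore
$$\big(1+O(m^{-1/2})\big)/(2w).\tag{12}$$

Let $\|v\|_\sharp$ be the root mean square of the $\lceil m^{1/6}\rceil$ largest entries of $|v|$. This norm is at most $\min\{\|v\|_\infty,m^{-1/12}\|v\|\}$. Call $v$ *negligible* if $\|v\|_\sharp\prec m^{-5/6}$. Then all but $\lceil m^{1/6}\rceil$ entries are $\prec m^{-5/6}$, and on any window $\sqrt m\,v$ is both $O_1(m^{1/6})$ and $O_2(1)$.

Call $p$ *light* if it has $\prec m^{1/4}$ nonzero entries, each $\prec1$, or if it has $\prec\sqrt m$ nonzero entries and $\|p\|\prec1$. Lemma 1 and $n\ge\sqrt m$ give two rules.

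- **(R1)** If $p$ is light, then $\gamma Mp$ and $\gamma\Theta^\circ p$ are negligible.
- **(R2)** Let $p_i=O_\infty(1)$ be supported where $|z_j(x_i)|\le Cw$. Then $\frac\gamma n\sum_ip_i$ is negligible, and so is each single term $\frac\gamma n\Theta p_i$.

In sums over samples, (R2) disposes of the diagonal of $\Theta$ and of any one sample. A *profile at $y$* is a column of $b(y)$, or of $\psi(y,y'')$ with $y''\ne y$.

**Lemma 4.** *Resample at $(y,\ell)$.*

*(a) The changes in $B$ and $h$ have norm $\prec m^{-3/4}$. Preactivations are unchanged below layer $\ell$, move by at most $Cw$ on $I^\ell(y)$, and move by $\prec m^{-3/4}$ elsewhere. For each input, $\prec m^{1/4}$ window memberships and gates change, apart from the gates of $y$ in $I^\ell(y)$. The changes in $\phi_0$, $K_0$, and $r_i(t)$ are $\prec m^{-1/2}$.*

*(b) The change in $\delta_t(y')$ is negligible for $y'\ne y$. For $y'=y$, it is negligible on layers up to $\ell$.*

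*(c) For every $y'$, the profiles at $y'$ and $\sqrt m\,\delta_t(y')$ change by $O_2(1)$ on $I(y')$.*

*(d) On $I^\ell(y)$, the change is $O_1(m^{1/6})$ for profiles at $y$, rows of $\sqrt mM(y)$, and columns of $\sqrt m\,\Theta^\circ(y,y'')$ with $y''\neq y$. For $y'\ne y$, the same holds on $I(y')$ for $b(y')$ and for $\psi(y',y'')$ with $y''\notin\{y,y'\}$.*

*Proof.* We have $\|\mathbf W^*-\mathbf W\|_{\mathrm F}\prec m^{-1/4}$, which gives the bounds on $B$ and $h$. Each higher weight matrix, and $A$, is independent of the feature change that it multiplies. This bounds the changes in higher preactivations and in $\phi_0$. The counts follow from Lemma 1(b).

By (3), the change in $K_0$ consists of terms $\gamma^2\psi^\top\Delta b^*$, a term quadratic in $\gamma(g^*-g)=O_2(m^{-1/4})$, and $O(m^{-3/4})$. All are $\prec m^{-1/2}$. Both runs satisfy $r_i(t)=r_i(0)+\sum_{i'}K_0(x_i,x_{i'})\beta_{i'}(t)+O(m^{-1/2})$. The discrete Grönwall inequality completes (a).

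For the pair $(y',y'')$, equations (3) and (4) give
$$b^*-b=M^\top\Delta b^*+O_2(m^{-1/4}),$$
$$\psi^*-\psi=M\Delta(y')\psi^*+\Theta\Delta(y'')b^*(y'')+O_2(m^{-1/4}),$$
$$\Theta^*-\Theta=M\Delta(y')\Theta^*+\Theta\Delta(y'')M^*(y'')^\top+O(m^{-3/4}).\tag{13}$$
Up to a negligible vector, it follows that
$$\delta_t^*(y')-\delta_t(y')=M\Delta(y')\delta_t^*(y')+\gamma\sum_i\Theta(y',x_i)\Delta(x_i)b^*(x_i)\beta_i^*(t).$$
The sum is negligible by (R1) and (R2). So is the first term, except that the gates of $y$ in layer $\ell$ may affect higher layers. This proves (b).

Part (c) follows from the submatrix bound with $k\prec\sqrt m$. Here the diagonal of $\Theta$ affects only $\prec1$ entries of $I(y')$, by Lemma 1(b).

In (d), triangularity shows that the gates of $y$ in layer $\ell$ never enter. By (4) and the displays above, the change consists of $O_2(m^{-1/4})$ and of images under $M$, $M^\top$, or $\Theta$ of vectors with $\prec m^{1/4}$ entries of size $\prec1$. On the window, the off-diagonal images are $O_2(m^{-1/8})$, and hence $O_1(m^{1/8})$. Diagonal entries contribute $O_1(1)$. □

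Let $\chi(z,v)=\sigma'(z+v)-\sigma'(z)$. Then
$$\int\chi(z,v)\,dz=v,\qquad\int f(z,v)\,dz=\frac{v^2}2,\qquad\int f(z,v)^2\,dz=\frac{|v|^3}3.\tag{14}$$
A *kink vector* $v$ at $(y,\ell)$ is the restriction to layer $\ell$ of $q\,\chi(z,\delta_t)$, with $q$ a profile at $y$, or of $\sqrt m\,f(z,\delta_t)$. Its *average* $\bar v$ is $q\delta_t/(2w)$ or $\sqrt m\,\delta_t^2/(4w)$, respectively, on $I^\ell(y)$, and zero elsewhere.

Expanding $\delta_t$ writes $\bar v$ as a combination of the vectors $\pi$ of Lemma 2. For any profile $q$ at $y$, with overwhelming probability,
$$|q^\top\bar v|\le(\log m)^{C}\frac{\sqrt{mw}}{w\sqrt m}=(\log m)^{C-\Lambda/2}\,m^{1/4},\tag{15}$$
where $C$ does not depend on $\Lambda$.

Call a vector $\varepsilon=\varepsilon(\mathbf W,A)$ a *stable shift at $y$* if $\|\varepsilon\|_\infty\le w/2$ with overwhelming probability and, for each $\ell$, resampling at $(y,\ell)$ changes its layer $\ell$ negligibly. By Lemma 4(b), $\delta_t(y)$ is a stable shift.

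**Lemma 5.** *(a) For a stable shift and deterministic $\lambda\le w/2$, there are $\prec m\lambda+m^{1/6}$ neurons with $|z_j+\varepsilon_j|\le\lambda$. Consequently, any negligible change in $\varepsilon$ alters $\prec m^{1/6}$ entries of $\chi(z,\varepsilon)$.*

*(b) A kink vector at $(y,\ell)$ satisfies $v-\bar v=\xi+O_1(m^{1/6})$. Here $\xi=O_\infty(1)$ is supported on $I^\ell(y)$, and its entries are independent and centered given $(\mathbf W^*,A)$.*

*(c) Let $p=p(\mathbf W,A)$, with norms taken on $I^\ell(y)$. If $p=O_\infty(1)$ and $p^*-p=O_1(m^{1/6})$, then*
$$p^\top(v-\bar v)=p^{*\top}\xi+O(m^{1/6})\prec m^{1/4}.$$
*If instead $p=O_2(1)$ and $p^*-p=O_2(m^{-1/12})$, then $p^\top(v-\bar v)\prec m^{1/6}$.*

*Proof.* For (a), work in one layer. Outside $\lceil m^{1/6}\rceil$ neurons, replacing $\varepsilon$ by $\varepsilon^*$ enlarges $\lambda$ by $O(m^{-5/6})$. Now apply (12) and a binomial tail bound.

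For (b), form $\tilde v$ from $q^*$ and $\delta_t^*$, but with the original $z$. Part (a) and Lemma 4 show that $v-\tilde v$ and $\bar v-\bar v^*$ are $O_1(m^{1/6})$. By (12) and (14), $\tilde v$ has conditionally independent entries with means $\bar v^*_j+O(m^{-1/2})$. Let $\xi$ be $\tilde v$ minus its conditional mean.

For (c), replace $p$ by $p^*$ and apply Hoeffding's inequality to $p^{*\top}\xi$. In the second case, use $v-\bar v=O_2(m^{1/4})$, and note that the error in (b) has entries $\prec1$ and is thus $O_2(m^{1/12})$. □

### B.5 Interactions Between Gate Changes

Replace the actual gate changes by their predictions $\widehat\Delta_t=\operatorname{diag}\chi(z,\delta_t)$ and $\widehat e_t=f(z,\delta_t)$, and set
$$\widehat E_t(y)=M\widehat e_t+\gamma\sum_{t',i:\,x_i\ne y}\Theta^\circ(y,x_i)\,(\widehat\Delta_{t'}b)(x_i)\,\alpha_{i,t'} .$$
Thus $\sqrt m\,\widehat E_t$ is a combination of terms $Xv$, where $v$ is a kink vector.

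**Lemma 6.** *Each of these terms is $O_\infty(m^{-1/4})$, so $\widehat E_t=O_\infty(m^{-3/4})$. The matrices $\Delta_t$ and $\widehat\Delta_t$ differ in $\prec m^{1/4}$ entries. The vector $E_t-\widehat E_t$ is negligible, and $\delta_t+\widehat E_t$ is a stable shift.*

*Proof.* Let $p$ be a row of $\sqrt mX$. Lemmas 4(d) and 5(c) give $p^\top(v-\bar v)\prec m^{1/4}$, and Lemma 2 gives $p^\top\bar v\prec m^{1/4}$. This proves the first claim.

By (6), the submatrix bound, and (R2),
$$E_t=O_2(m^{-1/2})\quad\text{on }I(y).\tag{16}$$
Hence $\sqrt m(e_t-\widehat e_t)$ is light. By (5), so is $\Delta_t(b_t-b)$. Using (R1) and (R2), up to a negligible vector we have
$$E_t-\widehat E_t=\gamma\sum_{t',i:\,x_i\ne y}\Theta^\circ(y,x_i)\big((\Delta_{t'}-\widehat\Delta_{t'})b\big)(x_i)\,\alpha_{i,t'}.\tag{17}$$

Let $k$ be the largest number of disagreements between $\Delta_t$ and $\widehat\Delta_t$ over inputs and steps. The sum in (17) is $O_2(m^{-3/4}\sqrt k)$ on $I(y)$. All but $k/2+\lceil m^{1/6}\rceil$ entries of $E_t$ in the window are therefore $\prec m^{-3/4}$. A disagreement requires $|z_j+\delta_{t,j}|\le|E_{t,j}|$. Lemma 5(a) gives $k\le k/2+O(m^{1/4})$, so $k\prec m^{1/4}$. By (R1), the sum in (17) is then negligible.

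It remains to resample at $(y,\ell)$ and examine each factor of $\widehat E_t$ on layer $\ell$.

- The term $M\widehat e_t$ involves only lower layers of $\widehat e_t$, where $z(y)$ is unchanged. The change in $\sqrt m\,\widehat e_t$ there is light, and the relevant rows of $M$ change by $O(m^{-3/4})$.
- For $x_i\ne y$, Lemmas 4(a,b) and 5(a) show that $\widehat\Delta_{t'}(x_i)$ changes in $\prec m^{1/4}$ entries. By Lemma 4(c), $v=(\widehat\Delta_{t'}b)(x_i)$ changes by a sum of two light vectors.
- By (13), on layer $\ell$ we have $(\Theta^*-\Theta)v^*=\Theta p+O_2(m^{-1/2})$, where $p=\Delta(x_i)M^{*\top}v^*$ is light by the submatrix bound.
- The coefficients $\alpha_{i,t'}$ change by $\prec m^{-1/2}$ in total.

By (R1) and (R2), every resulting change in $\widehat E_t$ is negligible. □

The submatrix bound limits the interaction between two kink vectors to $m^{1/4}$. The limit law needs a smaller power.

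**Lemma 7.** *Let $X=\Theta^\circ(y,y')$ with $y\ne y'$, or $X=M(y)$ with $y'=y$. Let $v_1,v_2$ be kink vectors at $(y,\ell_1)$ and $(y',\ell_2)$. Then $v_1^\top Xv_2\prec m^{1/6}$. The same holds if $v_1$ is a product of two profiles at $y$, restricted to $I^{\ell_1}(y)$.*

*Proof.* For $X=M$, we may assume $\ell_1>\ell_2$. When $y\ne y'$, we always protect the input that is not being resampled.

First resample at $(y,\ell_1)$ and take $p=Xv_2$, which is $O_2(1)$ on the window. The preactivations entering $v_2$ are unchanged. Lemmas 4(b,c) and 5(a) thus give $v_2^*-v_2=O_2(m^{1/12})$. By (4) and (13), the rows of $X$ in layer $\ell_1$ change by $O(m^{-3/4})$. Therefore
$$p^*-p=O_2(m^{-1/6})\quad\text{on }I^{\ell_1}(y).\tag{18}$$
Lemma 5(c) replaces $v_1$ by $\bar v_1$ at a cost of $O(m^{1/6})$. For a product of profiles, skip this step and put $\bar v_1=v_1$.

Next resample at $(y',\ell_2)$ and take $p=X^\top\bar v_1$, again $O_2(1)$ on the window. Lemma 4(a,c) gives $\bar v_1^*-\bar v_1=O_2(m^{1/8})$, which changes $p$ by $O_2(m^{-1/8})$ there. For $X=\Theta^\circ$, the relevant columns change by $O(m^{-3/4})$. For $X=M$, there is the additional term $M^\top\Delta M^{*\top}\bar v_1^*$, which is $O_2(m^{-1/4})$ on the window by two submatrix bounds. Lemma 5(c) now replaces $v_2$ by $\bar v_2$. Finally, $\bar v_1^\top X\bar v_2\prec1$ by Lemma 2. □

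We can now express the remainder entirely through first-order quantities.

**Proposition 1.** *For $t\le T$ and $y\in\mathcal Z$,*
$$\rho_t(y)=\gamma b^\top\widehat e_t+\gamma^2\sum_{t',i:\,x_i\ne y}\psi(x_i,y)^\top(\widehat\Delta_{t'}b)(x_i)\,\alpha_{i,t'}+O(m^{-5/6}).\tag{19}$$

*Proof.* We start from (7), where a term with $x_i=y$ contributes $\prec m^{-1/2}/n\le1/m$.

The vector $e_t-\widehat e_t-\widehat\Delta_tE_t$ is supported on the disagreements and bounded entrywise by $|E_t|$. By (16), it is $O_1(m^{-3/8})$. Lemmas 6 and 7 then give
$$\gamma b^\top(e_t-\widehat e_t)=\gamma(\widehat\Delta_tb)^\top\widehat E_t+O(m^{-5/6})\prec m^{-5/6}.$$

Now fix $x_i\ne y$ and a column $q$ of $\psi(x_i,y)$, and evaluate everything at $x_i$. It suffices to show, for every $t$, that
$$q^\top\Delta_t(b_t-b)\prec m^{1/6}\qquad\text{and}\qquad q^\top(\Delta_t-\widehat\Delta_t)b\prec m^{1/6}.$$

By (5), the first quantity is $(\Delta_tb_t)^\top M\Delta_tq+O(1)$. Replacing the two vectors by $\widehat\Delta_tb$ and $\widehat\Delta_tq$ changes each by $O_2(m^{1/8})$, at a total cost of $O(m^{1/8})$. Lemma 7 bounds what remains.

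For the second quantity, fix a layer $\ell$, let $p$ be $q$ times a column of $b$, and resample at $(x_i,\ell)$. By Lemmas 4(d), 5(a), and 6, the contribution of this layer is
$$p^{*\top}\big(\chi(z,\delta_t^*+\widehat E_t^*)-\chi(z,\delta_t^*)\big)+O(m^{1/6}).$$
The summands are conditionally independent, with total variance $\prec\sum_{j\in I^\ell}|\widehat E^*_{t,j}|/w\prec m^{1/4}$. By (12), (14), and Bernstein's inequality, their sum is
$$\frac1{2w}\sum_{j\in I^\ell}p_j^*\widehat E^*_{t,j}+O(m^{1/8}).$$
This is $\prec m^{1/6}$ by the last case of Lemma 7, applied to the starred network. □

*Proof of Theorem 1.* The two main terms in (19) are $1/m$ times combinations of products $q^\top v$, where $q$ is a profile and $v$ is a kink vector at the same input. Each product is $\prec m^{1/4}$ by Lemmas 4(d) and 5(c) and by (15). □

## C Formal Guarantees for Sec. 3.2

We first show that the drift of the coupling averages out over the training samples.

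**Lemma 8.** *The sum in (19), including its factor $\gamma^2$, is $o_P(m^{-3/4})$.*

*Proof.* Fix a step $t'$, a layer $\ell$, and output coordinates. We must bound $\frac1n\sum_{i:\,x_i\ne y}p_i^\top v_i$. Here $v_i$ is a kink vector at $(x_i,\ell)$ whose profile is a column of $b(x_i)$, and $p_i$ is a column of $\psi(x_i,y)$ times a coordinate of $r_i(t')$. For large $\Lambda$, (15) makes every $p_i^\top\bar v_i$ uniformly $o(m^{1/4})$.

Let $Y_i=p_i^\top(v_i-\bar v_i)\prec m^{1/4}$. Truncate $Y_i$ at this bound, which changes it only on an exceptional event. For $i\ne i'$, resample at $(x_i,\ell)$ protecting $x_{i'}$. Lemma 5(c) gives $Y_i=p_i^{*\top}\xi+O(m^{1/6})$. Since $z(x_{i'})$ is unchanged, Lemmas 4 and 5(a) give $Y_{i'}=Y_{i'}^*+O(m^{1/6})$.

The vector $\xi$ is centered given the starred network. Hence $\mathbb EY_iY_{i'}\prec m^{5/12}$, and
$$\mathbb E\Big(\frac1n\sum_iY_i\Big)^2\prec m^{5/12}+\frac{m^{1/2}}n .$$
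The average thus has $L^1$ norm $\prec m^{5/24}$. Summing over $t'$ with weights $\eta$ and multiplying by $\gamma^2$ proves the lemma. □

*Proof of Theorem 2.* Proposition 1 and Lemma 8 give (1).

For tightness, (8) and the Cauchy–Schwarz inequality give
$$\sqrt m\,|\delta_{T,j}(x)|\le CR_0\Big(\frac1n\sum_i\|\psi_j(x,x_i)\|^2\Big)^{1/2}.$$
Given $\mathbf W$ as in Lemma 1(a), all moments of $b_j$ and $\psi_j$ over $A$ are bounded. Since $R_0=O_P(1)$ and $|I(x)|\le Cmw$, we obtain $\Sigma(x)=O_P(1)$. The other components of $\Xi$ are tight by (8).

Write $\Sigma=\sum_\ell\Sigma^\ell$ by layers. Let $v^\ell$ be layer $\ell$ of $\sqrt m\,\widehat e_T$, and put $Y^\ell=\sqrt2\,m^{-1/4}b^\top v^\ell$. By (1), $m^{3/4}\rho_T=\sum_\ell Y^\ell+o_P(1)$.

Resample at $(x,\ell)$ protecting $\tilde x$. Lemma 5(c) and (15) give
$$Y^\ell(x)=\sqrt2\,m^{-1/4}b^{*\top}\xi+o_P(1).$$
Given the starred network, this is a sum of $\prec\sqrt m$ independent centered terms of size $\prec m^{-1/4}$. By (12), (14), and $\|\delta_T^*\|_\infty=o(w)$, the variance of $\xi_j$ is $(1+o(1))\,m|\delta^*_{T,j}|^3/(6w)$. A third-order expansion of the characteristic function yields, for $u\in\mathbb R^s$,
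$$\mathbb E\big[e^{\mathrm iu^\top Y^\ell(x)}\mid\mathbf W^*,A\big]=e^{-u^\top\Sigma^{\ell*}(x)u/2}+o_P(1).\tag{20}$$

This resampling changes $\Xi$ and all the matrices $\Sigma^k$ by $o_P(1)$, by Lemma 4(a,c). It changes every $Y^k(\tilde x)$ by $o_P(1)$, by Lemma 4(b,d). We claim the same for $Y^k(x)$ with $k<\ell$.

The vector $v^k$ changes by $O_1(m^{1/6})$. In $b^*-b=M^\top\Delta b^*+O_2(m^{-1/4})$, the error term and the gates above layer $\ell$ contribute $O(m^{1/8})$ to $(b^*-b)^\top v^k$. By Lemmas 4(c) and 6, the gates in layer $\ell$ contribute
$$\sum_{j\in I^\ell(x)}p_j(D_j^*-D_j)+O(1),\qquad p_j=(Mv^k)_j\,b_j .$$
On this window, $p=O_2(1)$. Also $p^*-p=O_2(m^{-1/6})$, by (18) and the same two lemmas. Hoeffding's inequality and (12), applied given each network in turn, show that
$$\sum_jp_j\big(D_j^*-\tfrac12\big)\prec1,\qquad\sum_jp_j^*\big(D_j-\tfrac12\big)\prec1 .$$
The contribution is therefore $\prec m^{1/12}$, which proves the claim.

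Now let $\Phi$ be bounded and Lipschitz, and consider
$$\mathbb E\Big[\Phi(\Xi)\prod_\ell e^{\mathrm iu^\top Y^\ell(x)}\prod_\ell e^{\mathrm i\tilde u^\top Y^\ell(\tilde x)}\Big].$$
Treat the factors of $x$ in the order $\ell=L,\dots,1$, and then those of $\tilde x$. At each stage, all other factors may be replaced by their starred versions. Equation (20) and equality in law then replace the current factor by its Gaussian counterpart, at a cost of $o(1)$. The result is
$$\mathbb E\big[\Phi(\Xi)\,e^{-u^\top\Sigma(x)u/2-\tilde u^\top\Sigma(\tilde x)\tilde u/2}\big]+o(1).$$
Tightness of $\Xi$ and Lévy's continuity theorem, applied along subsequences, finish the proof. □

## D Formal Guarantees for Sec. 3.3

*Proof of Theorem 3.* By Theorem 2, it suffices to show that $\operatorname{tr}\Sigma(x)$ is bounded away from zero in probability. Put $I=I^L(x)$ and $\vartheta_i=\vartheta_L(\langle x,x_i\rangle)$. On the last layer $b_j=a_j$, and $|I|\asymp mw$. Jensen's inequality gives
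$$\operatorname{tr}\Sigma(x)\ge C^{-1}\|\zeta\|^3,\qquad \zeta=\frac{\sqrt m}{|I|}\sum_{j\in I}\delta_{T,j}(x)\,a_j .$$

Negating a row of $W^L$ preserves membership in $I$. Hence the average of $D_j(x_i)$ over $I$ is $\frac12+o(1)$, uniformly in $i$. Moreover, $\mathbb E_A[a_j\psi_j(x,x_i)^\top]=\Theta_{jj}D_j(x_i)\,\mathrm{Id}_s$. The Hanson–Wright inequality and Lemma 1(c) give
$$\zeta=\frac1{\sqrt2}\sum_i\vartheta_i\beta_i(T)+o_P(1).$$

The same two results, applied to $K_0=\gamma^2a^\top D\Theta Da$, give $K_0=\kappa_L\mathrm{Id}_s+o(1)$ uniformly. Let $\mathcal K=[\kappa_L(\langle x_i,x_{i'}\rangle)/n]$, whose spectrum lies in $[0,L]$. Theorem 1 and Grönwall's inequality yield
$$\sqrt2\,\zeta=\sum_i\mu_i\big(\mathbf c-Ah^L(x_i)\big)+o_P(1),\qquad \mu=\frac\eta n\sum_{t<T}(\mathrm{Id}-\eta\mathcal K)^t\vartheta.\tag{21}$$
The vector $\mu$ is deterministic. Since $\eta L\le1$ and $\theta\le\eta T\le C_0$,
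$$\|\mu\|_1\le C,\qquad \mu^\top\vartheta\ge\theta^2(1-e^{-L\theta})/L .$$

Write $c_L(\varrho)=\sum_k\lambda_k\varrho^k$, and set
$$\nu^2=\sum_{i,i'}\mu_i\mu_{i'}c_L(\langle x_i,x_{i'}\rangle)=\sum_k\lambda_k\Big\|\sum_i\mu_ix_i^{\otimes k}\Big\|^2 .$$
The Taylor coefficients of $c_1$ are positive in degree one and in all even degrees, and zero otherwise. Since $c_L$ is the $L$-fold composition of $c_1$, every $\lambda_k$ is positive when $L\ge2$. When $L=1$, we have $\vartheta_1(\varrho)=\varrho$ and $\lambda_1>0$. Thus $\lambda_k>0$ for every degree that occurs in $\vartheta_L$.

The Taylor coefficients of $\vartheta_L$ are nonnegative and summable. Truncating its series gives $\mu^\top\vartheta\le C(\epsilon)\nu+\epsilon\|\mu\|_1$ for every $\epsilon>0$. Hence $\nu$ is bounded below by a positive constant.

The vector $\sum_i\mu_ih^L(x_i)$ is independent of $A$, has norm $\nu+o(1)$, and has entries $\prec m^{-1/2}$. By Lindeberg's central limit theorem, each coordinate of (21) is asymptotically Gaussian with variance bounded below. Therefore $\|\zeta\|$, and with it $\operatorname{tr}\Sigma(x)$, is bounded away from zero in probability. □
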